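# Kernel Clustering from a Random Start: When Approximate Kernel *k*-means Beats Kernel *k*-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel *k*-means restricts the cluster centers to the span of $m$ sampled points and iterates from a random partition. Existing theory bounds the loss caused by the restriction, but says nothing about the partition that the iterations reach. In this paper, we determine the worst-case error reduction of the algorithm as it is actually run. Suppose that the best split of the data into two halves lowers the error per point by $g$. For every bounded kernel and every sufficiently large data set, two iterations of kernel *k*-means achieve an expected reduction of order $g^{4/3}$, and in the worst case further iterations gain only logarithmic factors. With about $1/g$ sampled points, the guarantee improves to order $g^{9/7}$. This exponent is also sharp, and no other sample size improves it. The approximation therefore has a better worst-case guarantee than the algorithm it approximates. We also show that *k*-means++ seeding can leave kernel *k*-means with an expected reduction of only $O(g^2)$.

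## 1 Introduction

Clustering a large data set with a kernel requires some approximation, because the kernel matrix is too large to compute. The *approximate kernel k-means* algorithm (aKKm) of Chitta, Jin, Havens and Jain [1] samples $m$ of the $n$ points, which we call landmarks, and keeps the centers in their span. It labels the points at random and then performs Lloyd's iterations. For $m=n$ it is kernel *k*-means. One of the measures by which [1] evaluates it is the *error reduction*, the fraction of the initial clustering error that the iterations remove.

The analyses of aKKm, in [1] and since, concern a fixed partition, an optimal partition, or the output of a solver with an approximation guarantee. The randomly initialized iterations are none of these. Moreover, a multiplicative guarantee on the error need not imply any error reduction. If the best clustering removes 5% of the error, a random partition is already within a factor 1.06 of optimal.

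We ask how much error reduction aKKm is sure to achieve from its random start, and which sample size makes this guarantee largest. One would expect the answer $m=n$, since the sample size is usually viewed as trading quality for speed.

Let the kernel be bounded by 1, and let $g$ be the reduction in error per point achieved by the best bisection of the data. For any fixed number of clusters and large $n$, we prove that the expected reduction after two iterations is at least a constant times

$$
\Psi(g,m)=\begin{cases} m\,g^{16/7}, & m\le g^{-1},\\[2pt] g^{8/7}m^{-1/7}, & g^{-1}\le m\le g^{-4/3},\\[2pt] g^{4/3}, & m\ge g^{-4/3}.\end{cases}\tag{1}
$$

No mixture model or separation condition is assumed. For all $m\ge g^{-1/3}$, we construct data sets on which (1) is tight up to logarithmic factors, however many iterations are run. **The worst-case guarantee is thus not monotone in the sample size. It peaks at $m\approx1/g$, where it is polynomially better than that of kernel *k*-means.**

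The reason is that random initial centers respond to every direction in the data. Many weak directions can together outweigh a strong one, and the first iteration then commits the points to them. Sampling leaves at most $m$ directions, yet it retains the strong one once $m\ge1/g$.

## 2 Background

We review the related work on Nyström approximation and on Lloyd's iterations, and then define the quantities to be bounded.

### 2.1 Nyström-based clustering

For a fixed partition, restricting the centers raises the expected error per point by at most $C/m$, where $C$ is the number of clusters [1]. Musco and Musco [2] and Wang, Gittens and Mahoney [3] prove relative-error bounds, given an approximately optimal clustering of the Nyström features. Calandriello and Rosasco [4] and Liu, Ding and Wang [5] bound the excess risk of the minimizer, and [4] also treats *k*-means++ seeding. All these bounds improve as $m$ grows. In regression, subsampling can help by preventing overfitting [6]. The effect studied here concerns optimization on a fixed data set.

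### 2.2 Lloyd's iterations

Without careful seeding, Lloyd's algorithm has no bounded approximation ratio for the clustering error. With *k*-means++ seeding the ratio is $O(\log C)$ [7]. Other guarantees concern convergence to a stationary point [8], or assume a mixture model and a good start [9]. Lederman et al. [10] show that in high dimension and high noise, essentially every partition can be a fixed point. We know of no earlier bound on the quality reached from a random partition that holds for arbitrary data. A different algorithm, semidefinite programming on the full kernel matrix, achieves a constant fraction of $g$ [11].

Our proofs use two familiar tools. The first iteration resembles the Gaussian rounding of Frieze and Jerrum [12], and we pass to Gaussian variables by Lindeberg's method in the form used by Chatterjee [13].

### 2.3 Approximate kernel *k*-means

Let $\kappa$ be a positive semi-definite kernel with $\kappa(x,x)\le1$, and let $\phi_i=\kappa(x_i,\cdot)$ for $i\in[n]$. We take $n$ to be even and write $\operatorname{avg}_i$ for the average over $i\in[n]$. The number of clusters $C\ge2$ is fixed. The positive constants $c,c'$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $C$ unless a subscript says otherwise.

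The landmarks are drawn uniformly without replacement, and $\xi\in\{0,1\}^n$ records the sample. Let $P$ be the orthogonal projection onto their span, and put
$$\bar\phi=\operatorname{avg}_i\phi_i,\qquad y_i=P(\phi_i-\bar\phi).$$
The aKKm center of a cluster is the projection of its mean [1, Lemma 1]. Hence aKKm is Lloyd's algorithm on the points $y_i$.

Suppose that cluster $k$ of a partition $U$ holds a fraction $p_k$ of the points $y_i$ and has mean $\mu_k$. An iteration moves each point to a cluster that maximizes its *score* $2\langle y_i,\mu_k\rangle-\|\mu_k\|^2$. Ties are broken arbitrarily and empty clusters are dropped. The initial partition $U^0$ has independent uniform labels, and $U^l$ is the partition after $l$ iterations.

Let $\mathcal L(U,\xi)$ be the clustering error with restricted centers, and let $U_\circ$ be the partition with one cluster. The *reduction* achieved by $U$ is
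$$R(U,\xi)=\frac{\mathcal L(U_\circ,\xi)-\mathcal L(U,\xi)}n=\sum_kp_k\|\mu_k\|^2 .$$
It is at most $R(U,\mathbf 1)$, the reduction under the full kernel. We abbreviate $R_l=R(U^l,\xi)$. A cluster's mean maximizes the total score of its points. So, with $\mu_k$ the means of $U^l$,
$$R_{l+1}\ \ge\ \operatorname{avg}_i\max_k\big(2\langle y_i,\mu_k\rangle-\|\mu_k\|^2\big)\ \ge\ R_l .\tag{2}$$

The error reduction of [1] is $n(R_l-R_0)/\mathcal L(U^0,\xi)$. We have $\mathbb ER_0=O(1/n)$ and $\mathcal L(U^0,\xi)\le n$, and our worst-case data sets have $\mathcal L(U^0,\xi)\asymp n$. Our bounds on $R_l$ therefore apply to that ratio as well.

Our benchmark is the reduction achieved by the best bisection,
$$g=\max\Big\{\|\operatorname{avg}_iu_i\phi_i\|^2:\ u\in\{\pm1\}^n,\ \textstyle\sum_iu_i=0\Big\}.\tag{3}$$
It controls all reasonably balanced partitions: if every cluster of $U$ has $p_k\ge p$, then $g\ge pR(U,\mathbf 1)/4$. To see this, give the clusters random signs, subtract the average sign, and halve the result. By convexity, the maximum in (3) is unchanged when $u$ ranges over the zero-sum vectors in $[-1,1]^n$.

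Finally, $\lambda_1$ denotes the largest eigenvalue of the covariance of the $\phi_i$. It is the spectral relaxation of (3), so $g\le\lambda_1$.

## 3 The First Two Iterations

In this section the landmarks are fixed, and only the initial labels are random. Let $u$ attain (3), and define
$$v=\operatorname{avg}_iu_iy_i,\qquad \gamma=\|v\|^2,\qquad f_i=\langle y_i,v\rangle,$$
$$\Sigma=\operatorname{avg}_iy_iy_i^\top,\qquad V=\operatorname{tr}\Sigma,\qquad s_i=\langle y_i,\Sigma y_i\rangle^{1/2},\qquad \bar s=\operatorname{avg}_is_i .$$
We assume $\gamma>0$. Note that $\|y_i\|\le2$. Since $\gamma=\operatorname{avg}_iu_if_i$, the Cauchy–Schwarz inequality gives
$$|f_i|\le s_i,\qquad \gamma\le\operatorname{avg}_i|f_i|\le\bar s\le V\le1 .\tag{4}$$

The quantity $\bar s$ measures the size of the initial scores. We show that the first iteration gains when $\bar s$ is large, and the second when it is small.

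Let $X_{jk}=\sqrt C\,(\mathbf 1[j\text{ has initial label }k]-1/C)$, and set
$$w_k=\frac1{\sqrt n}\sum_jX_{jk}y_j,\qquad Z_k=\frac1{\sqrt n}\sum_jX_{jk}u_j,\qquad w_k'=w_k-Z_kv .$$
We write $\operatorname{osc}Z=\max_kZ_k-\min_kZ_k$ and
$$\Phi(w)=\operatorname{avg}_i\max_k\langle y_i,w_k\rangle .$$
Since the $y_i$ sum to zero, $\Phi\ge0$. The following lemma relates both iterations to $\Phi$.

**Lemma 1.** *There is a random variable $\epsilon\ge0$ with $\mathbb E\epsilon=O(n^{-1/2})$ such that*
$$\Phi(w)-\epsilon\le\sqrt{R_1}\,\max_k\|w_k\|,\tag{5}$$
$$\Phi(w)-\Phi(w')-\epsilon\le R_2\operatorname{osc}Z .\tag{6}$$

*Proof.* Let $n_k$ be the initial cluster sizes and $\vartheta_k=n/(Cn_k)$. The initial means are $\sqrt{C/n}\,\vartheta_kw_k$. So the label $k(i)$ of point $i$ in $U^1$ maximizes
$$\vartheta_k\langle y_i,w_k\rangle-\tfrac12\sqrt{C/n}\,\vartheta_k^2\|w_k\|^2 .$$
If all $n_k\ge n/(2C)$, put
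$$\epsilon=\max_k\big(4|\vartheta_k-1|\,\|w_k\|+\sqrt{C/n}\,\vartheta_k^2\|w_k\|^2\big).$$
Otherwise, which has probability $O(1/n)$, put $\epsilon=4\max_k\|w_k\|$. In both cases $\langle y_i,w_{k(i)}\rangle\ge\max_k\langle y_i,w_k\rangle-\epsilon$ for every $i$. As $\mathbb E\|w_k\|^2\le V$ and $\operatorname{Var}n_k\le n$, Cauchy–Schwarz gives $\mathbb E\epsilon=O(n^{-1/2})$.

Now let $p_k,\mu_k$ refer to $U^1$. Averaging over $i$, we obtain
$$\sum_kp_k\langle\mu_k,w_k\rangle\ge\Phi(w)-\epsilon,\qquad \sum_kp_k\langle\mu_k,w'_k\rangle\le\Phi(w').$$
The first inequality and Cauchy–Schwarz give (5). Subtracting the second from the first gives
$$\Phi(w)-\Phi(w')-\epsilon\le\sum_kp_kZ_k\langle\mu_k,v\rangle .\tag{7}$$

Recall that $\sum_kp_k\mu_k=0$, so (6) holds if $\operatorname{osc}Z=0$. Otherwise put $\theta_k=(Z_k-\sum_{k'}p_{k'}Z_{k'})/\operatorname{osc}Z\in[-1,1]$. For each $i$, the numbers $p_k(1+u_i\theta_k)$ form a probability distribution on the clusters. By (2),
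$$R_2\ge\operatorname{avg}_i\sum_kp_k(1+u_i\theta_k)\big(2\langle y_i,\mu_k\rangle-\|\mu_k\|^2\big)=2\sum_kp_k\theta_k\langle\mu_k,v\rangle-R_1 .$$
Hence the right side of (7) is at most $\frac12(R_1+R_2)\operatorname{osc}Z\le R_2\operatorname{osc}Z$. ∎

In the *Gaussian model*, the $X_{jk}$ are replaced by independent standard normal variables. The next lemma, proved in the appendix, lets us calculate in that model.

**Lemma 2.** *For every 1-Lipschitz $F:\mathbb R^3\to\mathbb R$, the expectation of $F(\Phi(w),\Phi(w'),\operatorname{osc}Z)$ differs from its value in the Gaussian model by $O(n^{-1/6})$.*

We can now bound the gain of the first iteration.

**Lemma 3.** *For $0\le\delta\le\bar s^2/V$, we have $\mathbb E\min(R_1,\delta)\ge c\delta-c'n^{-1/6}$.*

*Proof.* In the Gaussian model, the variables $\langle y_i,w_k\rangle$, $k\in[C]$, are independent $N(0,s_i^2)$, so $\mathbb E\Phi(w)\asymp\bar s$. Return to the actual labels and let $Y=(\Phi(w)-\epsilon)_+$. Lemma 2 gives $\mathbb EY\ge c\bar s-O(n^{-1/6})$. Minkowski's inequality gives $\mathbb EY^2\le\mathbb E\Phi(w)^2\le C\bar s^2$.

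By (4), $\delta\le\bar s$. The claim is therefore trivial unless $\bar s$ exceeds a large multiple of $n^{-1/6}$. In that case, the Paley–Zygmund inequality shows that $Y\gtrsim\bar s$ with probability at least a constant $p_0$. By Markov's inequality, $\max_k\|w_k\|^2\le2CV/p_0$ except with probability $p_0/2$. When both events occur, (5) gives $R_1\gtrsim\bar s^2/V$. ∎

The second iteration profits from the points that were nearly tied in the first. The direction $v$ breaks their ties, so they tilt the new centers along $v$.

**Lemma 4.** *We have $\mathbb ER_2\ge c\gamma^2/\bar s-c'n^{-1/6}$. If $\|\Sigma\|\le A\gamma$, then also $\mathbb E\min(R_2,\delta)\ge c_A\delta-c'n^{-1/6}$ for $0\le\delta\le\gamma^2/\bar s$.*

*Proof.* We begin in the Gaussian model. There $w'$ is independent of $Z$, because $\operatorname{avg}_ju_j(y_j-u_jv)=0$. The vectors $w_k'$ are independent, with covariance $\Sigma'=\Sigma-vv^\top$. Thus $t_{ik}=\langle y_i,w'_k\rangle$ has variance $r_i^2=s_i^2-f_i^2$.

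For $z>0$, let $B_i(z)$ be the event that $|t_{i1}-t_{i2}|\le z$ and $\max_kt_{ik}=\max(t_{i1},t_{i2})$. Then
$$\Pr B_i(z)\asymp z/\max(r_i,z).\tag{8}$$
The upper bound follows from the Gaussian density. For the lower bound, intersect the independent events $|t_{i1}-t_{i2}|\le z$, $t_{i1}+t_{i2}\ge0$, and $t_{ik}\le0$ for $k\ge3$.

Define
$$N=\operatorname{avg}_i|f_i|\,\mathbf 1[B_i(|f_i|/2)]\le1,$$
where terms with $f_i=0$ count as zero. By (8), Cauchy–Schwarz and (4),
$$\mathbb EN\gtrsim\operatorname{avg}_if_i^2/s_i\ge(\operatorname{avg}_i|f_i|)^2/\bar s\ge\gamma^2/\bar s .\tag{9}$$

Suppose that $|Z_1-Z_2|\ge1$ and $\operatorname{osc}Z\le2$. This event has constant probability and is invariant under $Z\mapsto-Z$. The quantity
$$\max_k(t_{ik}+f_iZ_k)+\max_k(t_{ik}-f_iZ_k)-2\max_kt_{ik}$$
is always nonnegative. On $B_i(|f_i|/2)$, it is at least $|f_i|\,|Z_1-Z_2|-|t_{i1}-t_{i2}|\ge|f_i|/2$. Averaging over $i$,
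$$\Phi(w'+Zv)+\Phi(w'-Zv)-2\Phi(w')\ge N/2 .$$
Since $w=w'+Zv$, the symmetry of $Z$ shows that, conditionally on $w'$, with constant probability both $\operatorname{osc}Z\le2$ and $\Phi(w)-\Phi(w')\ge N/4$.

We apply Lemma 2 to the $\sqrt2$-Lipschitz function
$$F=\min\big\{(\Phi(w)-\Phi(w'))_+,\ (3-\operatorname{osc}Z)_+,\ \delta\big\}.$$
In the Gaussian model, we have just shown that $\mathbb EF\gtrsim\mathbb E\min(N,\delta)$. For the actual labels, (6) gives $F\le3\min(R_2,\delta)+\epsilon$. Therefore, for every $\delta\ge0$,
$$\mathbb E\min(R_2,\delta)\ge c\,\mathbb E\min(N,\delta)-c'n^{-1/6}.\tag{10}$$
Taking $\delta=1$ and using (9) proves the first claim.

For the second claim, the appendix shows by a second moment calculation that
$$\Pr\big(N\ge c_A\gamma^2/\bar s\big)\ge c_A\quad\text{whenever }\|\Sigma\|\le A\gamma .\tag{11}$$
Substituting this into (10) completes the proof. ∎

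## 4 Analysis of the Error Reduction

In this section, we first combine the two iterations into a guarantee, and then describe its dependence on the sample size.

### 4.1 Guaranteed reduction

The following lemma is where a small sample helps.

**Lemma 5.** *Let $M=\max(\bar s^2/V,\ \gamma^2/\bar s)$. Then $M^3\ge\gamma^4$ and $M^7\ge\gamma^8/(4m)$.*

*Proof.* As $V\le1$, we have $M^3\ge\bar s^2(\gamma^2/\bar s)^2=\gamma^4$.

Next let $\ell_i=\langle y_i,\Sigma^+y_i\rangle$, so that $\operatorname{avg}_i\ell_i=\operatorname{rank}\Sigma\le m$. By Cauchy–Schwarz, $\|y_i\|^2\le s_i\sqrt{\ell_i}$. Since $\|y_i\|\le2$,
$$\|y_i\|^2\le2^{2/3}\|y_i\|^{4/3}\le2^{2/3}s_i^{2/3}\ell_i^{1/3}.$$
Hölder's inequality now gives $V^3\le4\bar s^2m$. Hence
$$M^7\ge(\bar s^2/V)^3(\gamma^2/\bar s)^4\ge\gamma^8/(4m).\qquad∎$$

We now let the landmarks be random as well.

**Theorem 1.** *For every data set, every $1\le m\le n$ and every $l\ge2$,*
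$$\mathbb ER(U^l,\xi)\ \ge\ c\,\Psi(g,m)-c'n^{-1/6}.$$
*If, in addition, $\lambda_1\le Ag$, $m\ge1/g$ and $n\ge c'_A\Psi(g,m)^{-6}$, then $R(U^l,\xi)\ge c_A\Psi(g,m)$ with probability at least $c_A$.*

*Proof.* By (2), it suffices to take $l=2$. Put
$$\psi(\gamma)=\max(\gamma^{4/3},\ \gamma^{8/7}m^{-1/7}),\qquad g_m=\min(g,mg^2),$$
so that $\Psi(g,m)=\psi(g_m)$. By Lemmas 3, 4 and 5,
$$\mathbb E[R_2\mid\xi]\ge c\,\psi(\gamma)-c'n^{-1/6}.$$
This is trivially true when $\gamma=0$ as well.

We bound $\mathbb E\gamma$ by a variance argument like that of [1, Theorem 1]. Let $v^*=\operatorname{avg}_iu_i\phi_i$, so that $v=Pv^*$. Let $\hat v$ be the average of $u_i\phi_i$ over the landmarks. Then $\mathbb E\hat v=v^*$ and $\mathbb E\|\hat v\|^2\le g+1/m$. As $P\hat v=\hat v$,
$$g=\mathbb E\langle Pv^*,\hat v\rangle\le\sqrt{\mathbb E\gamma}\,\sqrt{g+1/m}.$$
Thus $\mathbb E\gamma\ge g_m/2$. The function $\psi$ is convex and increasing, so Jensen's inequality proves the first claim.

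If $m\ge1/g$, then $\mathbb E\gamma\ge g/2$ while $\gamma\le g$. Hence $\gamma\ge g/4$ with probability at least $1/3$. On that event, $\|\Sigma\|\le\lambda_1\le4A\gamma$ and $M\ge\delta:=c\Psi(g,m)$. Lemma 3 or Lemma 4 then gives $\mathbb E[\min(R_2,\delta)\mid\xi]\ge c_A\delta$. It follows that $R_2\ge c_A\delta/2$ with conditional probability at least $c_A/2$. ∎

The condition $\lambda_1\le Ag$ says that some bisection attains a constant fraction of the spectral relaxation. We have not optimized the term $n^{-1/6}$. Some lower bound on $n$ is needed, because on a small high-dimensional data set the initial partition can be a fixed point [10].

### 4.2 Sensitivity to the sample size

The following theorem, proved in Section 5, shows that (1) is the true behavior of the algorithm. We write $\Lambda=\ln(1/g)$.

**Theorem 2.** *Let $g>0$ be sufficiently small. Let $m$ be a fixed integer with $m\ge g^{-1/3}$, or let $m=n$. There are data sets with arbitrarily large $n$, whose best bisection has reduction at least $g$, such that with probability $1-O(g^3)$,*
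$$R(U^l,\xi)\lesssim\Lambda^3\,\Psi(g,m)\qquad\text{for all }l\ge1 .$$
*If $m\ge1/g$, these data sets satisfy $\lambda_1\le5g$, and the bound holds for $R(U^l,\mathbf 1)$ as well.*

Since $R\le1$ and $\Psi\ge g^3$, the bound also holds in expectation. By a union bound, it holds with probability $1-O(g)$ for the best of $g^{-2}$ restarts.

To compare sample sizes, take the infimum of the expected final reduction over data sets of size $n$ whose best bisection has reduction at least $g$. Let $W(g,m)$ be its lower limit as $n\to\infty$. Let $W(g,\infty)$ be the same quantity for kernel *k*-means.

**Corollary 1.** *As $g\to0$, up to factors $O(\Lambda^3)$,*
$$W(g,\infty)\approx g^{4/3},\qquad \sup_mW(g,m)\approx W(g,\lceil1/g\rceil)\approx g^{9/7}.$$

*Proof.* Theorems 1 and 2 cover every case except $m<g^{-1/3}$. For such $m$, take $\phi_j=(-1)^j\sqrt g\,e_0+e_j'/2$, with orthonormal vectors $e_0,e_1',\dots,e'_n$. Then $\|Pe_0\|^2=mg/(mg+1/4)$. Every partition therefore has
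$$R(U,\xi)\le\operatorname{avg}_j\|P\phi_j\|^2\le4mg^2+m/n\le4g^{5/3}+o(1).\qquad∎$$

## 5 Worst-Case Data Sets

In this section, we construct the data sets of Theorem 2 and follow the algorithm on them. We then compare aKKm with kernel *k*-means on a single data set, and the random start with *k*-means++. All examples use the linear kernel, and $o(1)$ refers to $n\to\infty$ with $g$ fixed.

### 5.1 Construction

Put
$$d=\lfloor\min(m,g^{-4/3})/\Lambda^3\rfloor,\qquad h=2\sqrt g .$$
Let $a$ be a rational number between $\Lambda(g_m^4d^3)^{1/7}$ and twice that value, and let $\beta=a/(4C)$. For small $g$,
$$a\le\tfrac12,\qquad a^2/d\lesssim\Lambda^3\Psi(g,m),\qquad a^2\ge\Lambda^2g_m .\tag{12}$$
The last inequality uses $g_md^6\ge1$, which follows from $m\ge g^{-1/3}$.

Let $e_0,e_1,\dots,e_d,e_1',\dots,e_n'$ be orthonormal. The data consist of $2d$ groups of equal size, one for each *axis* $i\in[d]$ and each sign $\sigma=\pm1$. In group $(i,\sigma)$:

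- a fraction $\beta$ of the points are $\phi_j=\sigma e_i$, and for these we set $\tau_j=0$;
- the others are $\phi_j=\sigma ae_i+\tau_j(he_0+e_j'/2)$, where $\tau_j$ takes the values $-1,0,1$ equally often.

We let $n$ run through the multiples of an integer for which these counts are whole numbers.

All norms are at most 1, and the total variance is at least $1/8$ for large $n$. A bisection with $u_j=\tau_j$ whenever $\tau_j\ne0$ has reduction at least $(\frac23(1-\beta)h)^2\ge g$. The variance along each axis is
$$\omega=\big((1-\beta)a^2+\beta\big)/d\asymp a/d .$$
The covariance $\Sigma_0$ of the data satisfies
$$\Sigma_0\preceq h^2e_0e_0^\top+(\omega+o(1))I .\tag{13}$$
If $m\ge1/g$, then $\omega\lesssim\Lambda^3g^{8/7}$, and so $\lambda_1\le5g$.

### 5.2 Proof of Theorem 2

Lloyd's algorithm is invariant under translation, so we compute scores from the uncentered points $P\phi_j$.

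**Landmarks.** First let $m$ be fixed. On each axis, the points with $\tau_j=0$ form a fraction at least $1/(4d)$ of the data. So, except with probability $de^{-m/(4d)}\le g^3$, the span of the landmarks contains $e_1,\dots,e_d$. Every point other than a landmark then projects to
$$\tilde y_j=\sigma\varrho_je_i+\tau_jz,\qquad \varrho_j\in\{a,1\},\tag{14}$$
where $z=hPe_0$ is orthogonal to the axes. If $m'$ landmarks have $\tau_j\neq0$, then $\|Pe_0\|^2=m'h^2/(m'h^2+1/4)$. Hence $\|z\|^2\le64g_m$. We call the landmarks *exceptional*.

If $m=n$, we take $z=he_0$ in (14), and no point is exceptional.

In both cases, as long as all clusters have size $\gtrsim n$, the scores of the non-exceptional points differ from those computed from the $\tilde y_j$ by $O_m(1/n)$. For fixed $m$, this is because the landmarks move each mean by $O(m/n)$. For $m=n$, the orthogonal parts $e'_j/2$ contribute only $O(1/n)$ to any score.

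**First iteration.** Multiply the initial scores by $\frac12\sqrt{n/C}$. By the central limit theorem, and up to terms that do not depend on $k$, they converge jointly in law to
$$\sigma\varrho_j\sqrt\omega\,G_{ik}+\tau_j\|z\|^2\sqrt{2(1-\beta)/3}\;G_{0k},$$
where the $G_{ik}$, $0\le i\le d$, are independent standard normal variables. There are finitely many types of points, and the events below have boundaries of measure zero. We may therefore estimate their probabilities in the limit.

Except with probability $O(g^3)$, all differences $|G_{0k}-G_{0k'}|$ are below $\Lambda$. Call axis $i$ *locked* if
$$|G_{ik}-G_{ik'}|>\zeta:=\frac{65\Lambda g_m}{a\sqrt\omega}\qquad\text{for all }k\ne k' .$$
On a locked axis, the non-exceptional points of group $(i,+)$ all move to cluster $\arg\max_kG_{ik}$. Those of group $(i,-)$ all move to the different cluster $\arg\min_kG_{ik}$.

The axes are unlocked independently, each with probability $O(\zeta)$. By the choice of $a$,
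$$\zeta\lesssim\Lambda^{-1/2}(g_m/d)^{1/7},\qquad \zeta g_m\lesssim\Lambda^{-5/2}a^2/d .$$
Chernoff bounds give two further facts, except with probability $O(g^3)$.

1. Each cluster receives locked groups that make up a fraction at least $2/(3C)$ of the data. Indeed, the expected fraction is $(1-O(\zeta))/C$, and $d\gg\Lambda$.
2. The fraction $\varphi$ of unlocked axes is $O(\zeta+\Lambda/d)$.

Combining the second fact with (12), we get
$$\varphi g_m\lesssim\Lambda^{-1}a^2/d .\tag{15}$$

**Later iterations.** We show by induction that the non-exceptional points on locked axes never move again, whatever the other points do. Suppose that they have not moved so far. Then every cluster has $p_k\ge1/(2C)$. Let $\tilde\mu_k$ be the mean of the $\tilde y_j$ over cluster $k$, and put
$$b=\frac{(1-\beta)a+\beta}{2d}\asymp\frac ad .$$
From the composition of the groups,
$$p_k|\langle\tilde\mu_k,e_i\rangle|\le b,\qquad \sum_{i=1}^dp_k|\langle\tilde\mu_k,e_i\rangle|\le ap_k+\beta\le\tfrac32ap_k .$$
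The $\tau_j$ sum to zero in each group. So the remaining component of $\tilde\mu_k$ is $z$ times a number of absolute value at most $2C\varphi+o(1)$. It follows that
$$\|\tilde\mu_k\|^2\le\frac{3ab}{2p_k}+O(\varphi g_m)+o(1).\tag{16}$$

Consider a locked group $(i,\sigma)$ that lies in cluster $k$. Then $\sigma\langle\tilde\mu_k,e_i\rangle=b/p_k+o(1)$, whereas $\sigma\langle\tilde\mu_{k'},e_i\rangle\le o(1)$ for $k'\ne k$. By (16), each non-exceptional point of the group has score at least
$$\frac{2ab}{p_k}-\frac{3ab}{2p_k}-O(\varphi g_m)-o(1)\ \ge\ \frac{ab}2-O(\varphi g_m)-o(1)$$
for its own cluster. Its score for any other cluster is at most $O(\varphi g_m)+o(1)$. Since $ab\asymp a^2/d$, (15) shows that the point stays when $g$ is small and $n$ is large. The $o(1)$ terms are uniform over the iterations, so the induction is complete.

Finally, (16), (15) and (12) give
$$R(U^l,\xi)\le\sum_kp_k\|\tilde\mu_k\|^2+o(1)\lesssim a^2/d\lesssim\Lambda^3\Psi(g,m).$$
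To bound $R(U^l,\mathbf 1)$, replace $z$ by $he_0$ in the derivation of (16). When $m\ge1/g$ we have $h^2=4g_m$, and the estimate is unchanged. ∎

### 5.3 Comparison with kernel *k*-means

Corollary 1 compares two worst cases. On a single data set the advantage of sampling can be much larger.

**Proposition 1.** *On the data set constructed for $m=n$, kernel k-means has reduction $O(\Lambda^3g^{4/3})$ with probability $1-O(g^3)$. On the same data set, for large $n$, aKKm with $\lceil1/g\rceil$ landmarks has $R_2\gtrsim g/\Lambda^5$ with constant probability.*

*Proof.* The first statement is Theorem 2. For the second, we bound $\bar s$. Since $\Sigma=P\Sigma_0P$, (13) gives
$$s_j\le h|\langle y_j,e_0\rangle|+\sqrt\omega\,\|y_j\|+o(1).$$
The first term averages to at most $h\sqrt{\lambda_1}=O(g)$.

A point whose axis contains no landmark has $\|P\phi_j\|\le h$. The other points form a fraction at most $\lceil1/g\rceil/d=O(\Lambda^3g^{1/3})$ of the data. Thus $\operatorname{avg}_j\|y_j\|=O(\Lambda^3g^{1/3})$. As $\omega\le1/d=O(\Lambda^3g^{4/3})$, we obtain $\bar s=O(\Lambda^5g)$.

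As in the proof of Theorem 1, $\gamma\ge g/4$ with probability at least $1/3$. The second part of Lemma 4, with $A=20$, completes the proof. ∎

The ratio is about $g^{-1/3}$. When $\lambda_1=O(g)$, no larger ratio of expected reductions is possible, because every partition has reduction at most $(C-1)\lambda_1$ and Theorem 1 applies to kernel *k*-means.

### 5.4 Comparison with *k*-means++ seeding

The next proposition shows that Theorem 1 fails if the random partition is replaced by the standard careful seeding.

**Proposition 2.** *For $g\le1/8$ and large $n$, there is a data set whose best bisection has reduction at least $g$, with $\lambda_1=g+o(1)$, on which kernel k-means with k-means++ seeding ends with reduction $O(1/n)$ with probability $1-O(g)$. Its expected reduction is $O(g^2)$.*

*Proof.* Let $\phi_j=(-1)^j\sqrt g\,e_0+\sqrt{\nu_j}\,e'_j$, where $\nu_j=(1+j/n)/4$. Splitting by parity gives reduction at least $g$. Every partition has reduction at most $g+C/n$.

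Squared distances between distinct points lie in $[1/2,3/2]$. So, given the earlier seeds, each point is the next seed with probability $O(1/n)$. With probability $1-O(g)$, the values $\nu$ of the seeds therefore differ pairwise by more than $4g$.

The squared distance between points $j\ne j'$ is $\nu_j+\nu_{j'}$, plus either $0$ or $4g$. Hence all points other than the seeds join the seed with the smallest $\nu$, and the other $C-1$ seeds form singletons. The large cluster has mean $o(1)$. Each of its points is at squared distance $\nu_j+g+o(1)$ from that mean, and at least $\nu_j+1/4$ from every singleton. The partition is thus a fixed point, and its reduction is $O(1/n)$. ∎

## 6 Conclusions

We have determined, up to logarithmic factors, the error reduction that randomly initialized approximate kernel *k*-means guarantees on large data sets, for every sample size $m\ge g^{-1/3}$. Two iterations attain the guarantee. It is of order $g^{4/3}$ with the full kernel matrix and $g^{9/7}$ with about $1/g$ landmarks. The gain in the worst-case guarantee is a small power of $1/g$, but on individual data sets it reaches about $g^{-1/3}$.

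The results are asymptotic, and we make no claim about the size of the effect on benchmark data. We have not determined the dependence on $C$, the smallest $n$ for which the guarantee holds, or the exact rate for $m<g^{-1/3}$. It would also be interesting to know whether drawing new landmarks at each iteration can secure a constant fraction of $g$.

## Appendix

**Proof of Lemma 2.** The vectors $X_j=(X_{jk})_k$ are independent, bounded and centered, with covariance $I-\mathbf 1\mathbf 1^\top/C$. Each of $\Phi(w)$ and $\Phi(w')$ is an average of terms of the form
$$\max_kn^{-1/2}\sum_j\alpha_jX_{jk},\qquad|\alpha_j|\le6,\qquad\sum_j\alpha_j=0,$$
and $\operatorname{osc}Z$ is a sum of two such terms.

Replace every maximum $\max_kt_k$ by $\eta\ln\sum_ke^{t_k/\eta}$, and convolve $F$ with a Gaussian of width $\eta$. This changes the value by $O(\eta)$, uniformly. For $q=1,2,3$, the derivatives of order $q$ of both smoothed functions are $O(\eta^{1-q})$. By the chain rule, the third derivatives of the composition with respect to $X_j$ are $O(\eta^{-2}n^{-3/2})$.

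Now replace the $X_j$, one at a time, by Gaussian vectors with the same covariance. In each replacement, the Taylor terms of order at most two have equal expectations. The total change is therefore $O(\eta^{-2}n^{-1/2})$, and we take $\eta=n^{-1/6}$.

Such a Gaussian vector is a standard normal vector minus the mean of its coordinates. Restoring this mean adds a common vector to all the $w_k$, another to all the $w_k'$, and a common number to all the $Z_k$. This changes neither $\operatorname{osc}Z$ nor $\Phi$, since the $y_i$ sum to zero. ∎

**Proof of (11).** We have $\operatorname{avg}_i|f_i|\ge\gamma$ and $\operatorname{avg}_if_i^2=\langle v,\Sigma v\rangle\le A\gamma^2$. In particular $A\ge1$, and $|f_i|\ge\gamma/2$ for a fraction at least $1/(4A)$ of the points. By Markov's inequality, the set
$$J=\{i:\ |f_i|\ge\gamma/2,\ s_i\le8A\bar s\}$$
holds a fraction at least $1/(8A)$ of them.

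Put $\rho_i=\max(r_i,\gamma)$, $B_i=B_i(\gamma/4)$ and
$$N'=\operatorname{avg}_i\rho_i\,\mathbf 1[i\in J]\,\mathbf 1[B_i].$$
On $J$ we have $\rho_i\le8A\bar s$, so $N\ge\gamma N'/(16A\bar s)$. By (8), $\rho_i\Pr B_i\asymp\gamma$, so $\mathbb EN'\gtrsim\gamma/A$.

Let $q_{ij}=\langle y_i,\Sigma'y_j\rangle$ be the covariance of $t_{i1}$ and $t_{j1}$. We claim that, if $\rho_i\le\rho_j$,
$$\rho_i\rho_j\Pr(B_i\cap B_j)\lesssim\gamma^2+q_{ij}^2/\rho_i^2 .\tag{17}$$
The left side is always $O(\gamma\rho_i)$ by (8), which settles the case $\rho_i=\gamma$. Otherwise $\gamma<r_i\le r_j$, and there are two cases.

- If $|q_{ij}|\le r_ir_j/2$, the pair $(t_{i1}-t_{i2},\,t_{j1}-t_{j2})$ has density $O(1/(r_ir_j))$. The left side is then $O(\gamma^2)$.
- If $|q_{ij}|>r_ir_j/2$, then $\gamma\rho_i\le r_j^2\le4q_{ij}^2/\rho_i^2$.

This proves (17). Since $0\preceq\Sigma'\preceq\Sigma$,
$$\operatorname{avg}_jq_{ij}^2=\langle\Sigma'y_i,\Sigma\Sigma'y_i\rangle\le\|\Sigma\|^2r_i^2\le A^2\gamma^2\rho_i^2 .$$
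Averaging (17) over $i$ and $j$ gives $\mathbb EN'^2\lesssim A^2\gamma^2$. By the Paley–Zygmund inequality, $N'\gtrsim\gamma/A$ with probability $\gtrsim A^{-4}$. This proves (11). ∎
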